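# Oblivious Transfer Amplification and the Geometry of Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak oblivious transfer (OT) can fail in three ways. The sender may guess the receiver's choice with advantage $p$, the receiver may guess the unchosen message with advantage $q$, and the output may be wrong with probability $\epsilon$. Damgård, Kilian and Salvail (1999) observed that guarantees with $p+q+2\epsilon\ge1$ can be met from scratch, and so cannot be amplified to secure OT. Can every other guarantee be amplified? We show that the answer is no. We find a convex set of non-amplifiable guarantees, resembling the coin-attainable region of Bressan et al. (2026) in boosting, that extends below the plane $p+q+2\epsilon=1$. We also give new amplification protocols. Together, these results show that the classical bound is tight exactly where $pq\epsilon=0$. The protocols also enlarge the general sufficient condition from $p+q+2\epsilon\le0.24$ to $p+q+2\epsilon\le1/2$.

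## 1 Introduction

In oblivious transfer, Alice holds two bits and Bob obtains the one he chooses. Alice should learn nothing about his choice, and Bob should learn nothing about the other bit. This primitive suffices for all secure two-party computation [Kil88]. Implementations based on physical noise or weak assumptions, however, leak information to both parties and sometimes deliver the wrong bit. One would like to combine many imperfect transfers into a secure one.

The quality of a weak OT is described by the triple $(p,q,\epsilon)$. Three triples cost nothing. Bob can announce his choice, giving $(1,0,0)$. Alice can announce both bits, giving $(0,1,0)$. Bob can guess, giving $(0,0,\frac12)$. Mixing these strategies attains every triple with $p+q+2\epsilon\ge1$, so none of those can be amplified. When $\epsilon=0$, all remaining triples can be [DKS99]. For $\epsilon>0$, the protocols of Damgård, Kilian and Salvail and of Wullschleger [Wul07] stop well short of this bound, leaving the following question open:

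> *Can every weak OT with $p+q+2\epsilon<1$ be amplified?*

The question has a parallel in the geometry of boosting. Bressan et al. [BBC+26], building on [BBC+25], describe a weak learner by its false-positive and false-negative rates $(z_1,z_2)$. Coins whose bias is fixed in advance attain the flat region $z_1+z_2\ge1$. The obstruction to boosting is the larger convex region $\sqrt{z_1}+\sqrt{z_2}\ge1$, because it is enough for coins to match the learner on each distribution separately.

Our main result finds the same effect in OT. The flat bound asks for one simulator that turns the leakage of the weak OT into the leakage of a coin-tossing protocol. We ask only that, for each prior on the secret separately, the coins be no more informative than the weak OT. More guarantees pass this test, and none of them can be amplified. Thus there are weak OTs that are neither trivial nor amplifiable.

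Our second result gives protocols that reach the flat bound whenever one of the three parameters vanishes, and that improve the known conditions elsewhere.

### 1.1 Main Results

All random variables are finite, and bits are added modulo 2. For a bit $S$ and a random variable $R$, let $\theta=\mathbb E[(-1)^S\mid R]$ and define
$$\mathrm{Adv}_1(S\mid R)=\mathbb E|\theta|,\qquad \mathrm{Adv}_2(S\mid R)=\mathbb E\,\theta^2 .$$
The best guess of $S$ from $R$ succeeds with probability $(1+\mathrm{Adv}_1)/2$. We have $\mathrm{Adv}_1^2\le \mathrm{Adv}_2\le \mathrm{Adv}_1$, and neither quantity increases when $R$ is replaced by a randomized function of $R$.

We use the symmetric form of randomized OT [WW06]. Alice receives two bits $X=(a,s)$ and Bob receives two bits $Y=(b,t)$. The messages are $x_0=s$ and $x_1=s+a$, the choice is $b$, and the received bit is $t$. The *error bit* is
$$e=x_b+t=s+t+ab.$$
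Given $Y$ and $e$, guessing the unchosen message is the same as guessing $a$. The following is Wullschleger's definition of weak OT.

**Definition 1 ($z$-source).** A *source* $\mathcal S$ is a joint distribution of $(X,Y,U,V)$, where $U$ and $V$ are the extra information given to a corrupt Alice and a corrupt Bob. For $r\in\{1,2\}$, let
$$\mathsf{errs}_r(\mathcal S)=\big(\mathrm{Adv}_r(b\mid X,U,e),\ \mathrm{Adv}_r(a\mid Y,V,e),\ \Pr[e=1]\big).$$
For $z=(p,q,\epsilon)\in[0,1]^3$, we call $\mathcal S$ a *$z$-source* if $\mathsf{errs}_1(\mathcal S)\le z$ coordinate-wise.

A *protocol* $\Pi$ uses finitely many independent samples of a source, private coins and a noiseless channel. Its instructions do not depend on the extra information. Corrupt parties follow the instructions and are computationally unbounded. The outputs and the two complete views form a new source $\Pi(\mathcal S)$.

**Definition 2 (Amplifiable $z$).** A triple $z$ is *amplifiable* if, for every $\delta>0$, some protocol turns every $z$-source into a $(\delta,\delta,\delta)$-source.

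**Definition 3 (Trivial $z$).** A *coin source* has $U=V=W$ for some variable $W$ given which $X$ and $Y$ are independent. A triple $z$ is *trivial* if some coin source is a $z$-source.

The trivial triples are exactly those with $p+q+2\epsilon\ge1$ (Lemma 11). Our central object measures the same coins with $\mathrm{Adv}_2$:
$$\mathcal C=\{z:\ z\ge \mathsf{errs}_2(\mathcal S)\text{ for some coin source }\mathcal S\}.$$

**Theorem 4 (An intermediate regime).** No triple in $\mathcal C$ is amplifiable. The set $\mathcal C$ contains the non-trivial triple $(0.423,\,0.423,\,0.0744)$. It also contains every triple with
$$p+q+2\epsilon\ \ge\ 1-\tfrac1{81}\min\{p,\,q,\,5\epsilon\}.\tag{1}$$

**Theorem 5 (Amplification).** A triple is amplifiable if any of the following holds:

1. $pq\epsilon=0$ and $p+q+2\epsilon<1$;
2. $p+q+2\epsilon\le\frac12$;
3. $\min\{p+2q+8\epsilon,\ \ 2p+q+8\epsilon,\ \ 6(p+q)+2\epsilon\}<1$.

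**Corollary 6 (Where the classical bound is tight).** Suppose $p+q+2\epsilon=1$. Then $\lambda\cdot(p,q,\epsilon)$ is amplifiable for all $\lambda\in[0,1)$ if and only if $pq\epsilon=0$.

One direction is the first case of Theorem 5. For the other, the scaled triple satisfies (1) when $\lambda=(1+\min\{p,q,5\epsilon\}/81)^{-1}$.

These results settle the question above. They do not locate the whole boundary of the amplifiable region when all three parameters are positive.

**Technical challenges.** The source behind Theorem 4 cannot be produced from scratch, so the usual simulation argument is unavailable. A protocol may also correlate the secrets of different samples in arbitrary ways. Our comparison with coins must therefore hold for every prior, so that samples can be replaced one at a time. In the other direction, operations that reduce one failure parameter increase the others. We work with a ratio of correlation to leakage that is multiplicative under parity.

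### 1.2 Related Work

The closest results are [DKS99] and [Wul07]. The former proves the flat lower bound and settles $\epsilon=0$. It also gives the sufficient condition $p+q+2\epsilon\le0.45$ for a more restricted leakage model. The latter introduces Definition 1 and proves the best sufficient conditions for it that we know of:

| Regime | [Wul07] | Theorem 5 |
|---|---|---|
| $p=0$ | $\sqrt q+2\epsilon<1$ | $q+2\epsilon<1$ (optimal) |
| general | $p+q+2\epsilon\le0.24$ | $p+q+2\epsilon\le 1/2$ |
| large $p$ | $p+22q+44\epsilon<1$ | $p+2q+8\epsilon<1$ |
| large $\epsilon$ | $7\sqrt{p+q}+2\epsilon<1$ | $6(p+q)+2\epsilon<1$ |

Recent work amplifies error-free OT with one-sided leakage against quantum advice [BS26], and zero-knowledge protocols with large errors [CHKT26].

Several of our tools are borrowed. Comparing channels under every prior is the *less noisy* order of Körner and Marton [KM77]. Replacing noisy observations by erasures one at a time is the information-percolation argument of [PW20, AB20]. Related comparisons appear in impossibility results for key agreement; see [GGK20]. We also recall such a comparison in recent work of Pauwels, Gisin and Renner on bound information, on which nothing here depends. Keeping only consistent repetitions is Maurer's advantage distillation [Mau93], and deriving OT from noisy bits goes back to [CK88].

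## 2 Preliminaries

**Masking.** Given a sample $(a^\circ,s^\circ),(b^\circ,t^\circ)$ of $\mathcal S$, the parties publicly draw uniform bits $\alpha,\beta,\sigma$ and set
$$a=a^\circ+\alpha,\quad s=s^\circ+a\beta+\sigma,\qquad b=b^\circ+\beta,\quad t=t^\circ+\alpha b^\circ+\sigma.$$
Call the resulting source $\widetilde{\mathcal S}$. Expanding $s+t+ab$ shows that $e$ is unchanged. For a fixed original sample, the map $(\alpha,\beta,\sigma)\mapsto(a,b,t)$ is a bijection. Hence $(a,b,t)$ is uniform and independent of the original sample.

**Erasure sources.** In an *erasure source*, $(a,b,t)$ is uniform and independent of $e$, and $s=e+t+ab$. The triple $(a,b,s)$ is then also uniform and independent of $e$. Both corrupt parties see $e$. Given $e=j$, Alice sees $b$ with probability $p_j$ and Bob sees $a$ with probability $q_j$, independently of everything else. Writing $w_j=\Pr[e=j]$, both error vectors equal
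$$(w_0p_0+w_1p_1,\ \ w_0q_0+w_1q_1,\ \ w_1).$$

For any source $\mathcal S$, put $\theta_A=\mathbb E[(-1)^b\mid X,U,e]$ and $\theta_B=\mathbb E[(-1)^a\mid Y,V,e]$. Let $\mathcal E_r(\mathcal S)$ be the erasure source with the same error probability and with
$$p_j=\mathbb E\big[|\theta_A|^r\mid e=j\big],\qquad q_j=\mathbb E\big[|\theta_B|^r\mid e=j\big].$$
Then $\mathsf{errs}_1(\mathcal E_r(\mathcal S))=\mathsf{errs}_r(\mathcal S)$.

**Lemma 7 (Comparison).** For every source $\mathcal S$, protocol $\Pi$ and $r\in\{1,2\}$,
$$\mathsf{errs}_r\big(\Pi(\widetilde{\mathcal S})\big)\le \mathsf{errs}_r\big(\Pi(\mathcal E_r(\mathcal S))\big).$$

The proof is in Appendix A.1. By the case $r=1$, it suffices to design protocols for erasure $z$-sources. The case $r=2$ drives the lower bound.

**Conditioning on acceptance.** Our protocols end with a public decision to accept or reject. Suppose that, on every erasure $z$-source, acceptance has probability at least $\pi>0$ and the output conditioned on acceptance is a $z'$-source. Run $M$ independent trials and keep the first accepted one, or output zeros if there is none. Given the decisions, the other trials are independent of the one kept. Each parameter therefore exceeds that of $z'$ by at most $(1-\pi)^M$. So we may condition on acceptance at an arbitrarily small cost.

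## 3 Amplification

Our basic protocol handles the following region.

**Theorem 8.** If $\epsilon<\frac12$ and
$$2(1-2\epsilon)^2>(1+p)(1+q),\tag{2}$$
then $(p,q,\epsilon)$ is amplifiable.

Set
$$d=\frac{(1+p)(1+q)}{32},\qquad c=\frac{(1-2\epsilon)\sqrt d}{4}.$$
Condition (2) says that $c>d$. From each sample, the parties extract two bits with correlation at least $c$ and leakage, measured by $\mathrm{Adv}_2$, at most $d$. Parities of $k$ such bits have correlation at least $c^k$ and leakage at most $d^k$. Conditioning on slightly more than $c^{-k}$ parities forces the OT relation to hold, while the total leakage remains small.

> **Algorithm 1: OT from weakly correlated bits**
>
> *Parameters:* an integer $k$, and $N=\lceil k/c^k\rceil$.
>
> *Subroutine* Pair:
> 1. Draw $k$ samples. For each, Alice computes $s+n_A$. Bob computes $t+n_B$ if $b=0$, and draws a uniform bit if $b=1$. The private noise bits are fresh and satisfy $\mathbb E(-1)^{n_A}=\sqrt{(1+p)/16}$ and $\mathbb E(-1)^{n_B}=\sqrt{(1+q)/8}$.
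> 2. Alice returns the parity $\xi$ of her $k$ bits. Bob returns the parity $\zeta$ of his.
>
> *Main protocol:*
> 1. For $i,j\in\{0,1\}$ and $m\in[N]$, call Pair to obtain $(\xi_{ijm},\zeta_{ijm})$.
> 2. Alice privately draws a uniform $X'=(a',s')$. Bob privately draws a uniform $Y'=(b',t')$.
> 3. Alice announces whether $\xi_{ijm}=s'+ia'$ for all $i,j,m$. Bob announces whether $\zeta_{ijm}=t'+jb'+ij$ for all $i,j,m$.
> 4. If both answers are yes, accept and output $X',Y'$.

The analysis is in Appendix A.2.

## 4 Error Reduction

Condition (2) fails when $\epsilon$ is large, even if nothing leaks. In that case we first apply the following step.

> **Algorithm 2: Consistent repetition**
> 1. Draw $n$ samples.
> 2. Alice announces whether $X_1=\dots=X_n$. Bob announces whether $Y_1=\dots=Y_n$.
> 3. If both answers are yes, accept and output $X_1,Y_1$.

**Lemma 9.** Run Algorithm 2 on an erasure $(p,q,\epsilon)$-source with $\epsilon\le\frac12$, and let $D=w_0^n+w_1^n$. It accepts with probability at least $16^{-n}$. Conditioned on acceptance, its parameters satisfy
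$$\epsilon'=\frac{w_1^n}{D},\qquad q'=1-\frac1D\sum_{j=0}^1\big(w_j-w_jq_j\big)^n\ \le\ \frac{n\,w_0^{n-1}}{D}\,q,$$
and likewise for $p'$.

When $p=0$, repetition does not harm Bob's privacy. Alice's secret stays hidden with probability at least $(w_0-q)^n/D$. This is exponentially larger than the error probability whenever $q+2\epsilon<1$, which is enough for (2). Appendix A.3 proves Lemma 9 and Theorem 5.

## 5 Lower Bound

We prove the impossibility in Theorem 4 in a quantitative form.

**Theorem 10.** For every $z\in\mathcal C$ there is a $z$-source $\mathcal E$ such that, for every protocol $\Pi$, the triple $(p',q',\epsilon')=\mathsf{errs}_1(\Pi(\mathcal E))$ satisfies
$$\sqrt{p'}+\sqrt{q'}+2\epsilon'\ge1.$$

The proof is in Appendix A.4. Its starting point is a bit observed through noise of bias $\theta$. To simulate this observation from an erasure channel, the channel must reveal the bit with probability at least $|\theta|$. To be at least as informative under every prior, it need only reveal the bit with probability $\theta^2$. The three classical strategies have biases $0$ and $\pm1$, so they gain nothing from this difference. Biased coins do.

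Let $s=t=0$, and let $a,b$ be independent bits, each equal to $1$ with probability $3/11$. Then $e=ab$. If $b=1$, the error bit reveals $a$. If $b=0$, the bias of $a$ is $5/11$. Both quadratic advantages therefore equal $\frac3{11}+\frac8{11}\cdot\frac{25}{121}$, and this coin source has
$$\mathsf{errs}_2=z^*:=\Big(\frac{563}{1331},\frac{563}{1331},\frac{99}{1331}\Big).\tag{3}$$
At this point $p+q+2\epsilon=1-\frac7{1331}$.

The associated erasure source errs with probability $9/121$, in which case both parties see everything. Otherwise, each party sees the other's secret with probability $29/77$. This source cannot be produced from scratch, and no number of samples of it yields OT.

## A Technical Claims

### A.1 Comparison with Erasures

**Proof of Lemma 7.** The pair $(X,Y)$ has the same law in $\widetilde{\mathcal S}$ and $\mathcal E_r(\mathcal S)$. So does the *honest execution*, meaning all pairs $(X_i,Y_i)$, the private coins of $\Pi$, its messages and its outputs. In particular, the output error probabilities agree.

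Consider a corrupt Bob, and give him every $e_i$, which can only help him. Let $R_i=(Y_i^\circ,V_i^\circ,e_i)$ be his view of the $i$-th sample before masking. He can recover $\beta_i$ and $\sigma_i$ from $Y_i,R_i,\alpha_i$. His extra information is therefore equivalent to
$$(R_i,\ a_i+a_i^\circ).$$
Given the honest execution, the pairs $(R_i,a_i^\circ)$ are independent, and the law of the $i$-th pair depends only on $e_i$. In the erasure source he instead receives $(e_i,\hat a_i)$, where $\hat a_i\in\{a_i,\bot\}$.

We exchange these two observations for one index at a time, and show that his advantage on the output secret $a'$ never decreases. Fix $i$. Condition on $e_i$, the output error bit $e'$, and all his other observations. The pair $(R_i,a_i^\circ)$ is then independent of $(a',a_i)$. Drop the index $i$, and write $\theta=\mathbb E[(-1)^{a^\circ}\mid R]$. We must show that
$$\mathrm{Adv}_r(a'\mid R,\,a+a^\circ)\le\mathrm{Adv}_r(a'\mid\hat a),\tag{4}$$
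where $\hat a$ reveals $a$ with probability $\mathbb E|\theta|^r$, and the law of $(a',a)$ is arbitrary.

*Case $r=1$.* Given $R$, generate $a^\circ$ as follows: with probability $|\theta|$ take its more likely value, and otherwise take a uniform bit. The first branch has total probability $\mathbb E|\theta|$. In the second, $(R,a+a^\circ)$ is independent of $(a',a)$. So the observation can be generated from $\hat a$, by using the first branch exactly when $\hat a\ne\bot$. This gives (4).

*Case $r=2$.* Let $A=(-1)^a$ and $m=\mathbb EA$. If $m^2=1$, the two sides of (4) are equal. Otherwise write
$$\mathbb E[(-1)^{a'}\mid a]=g+h(A-m).$$
The right side of (4) equals $g^2+h^2(1-m^2)\,\mathbb E\theta^2$.

Now fix $R$, and let $B=(-1)^{a+a^\circ}$. Then $\mathbb EB=\theta m$ and $\mathrm{Cov}(A,B)=\theta(1-m^2)$. Since $B$ takes two values, $\mathbb E[A\mid B]$ is affine in $B$. Hence
$$\mathrm{Var}\big(\mathbb E[A\mid B]\big)=\frac{\theta^2(1-m^2)^2}{1-\theta^2m^2}\le\theta^2(1-m^2).$$
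Since $a'$ and $B$ are independent given $a$,
$$\mathbb E[(-1)^{a'}\mid B]=g+h\big(\mathbb E[A\mid B]-m\big).$$
The second moment of this variable is at most $g^2+h^2\theta^2(1-m^2)$. Averaging over $R$ gives (4).

Alice can recover $\alpha_i$ and $\sigma_i$ from $X_i$, her view before masking, and $\beta_i=b_i+b_i^\circ$. The same argument therefore applies to her. ∎

### A.2 Missing Proofs of Section 3

**Proof of Theorem 8.** Fix an erasure $(p,q,\epsilon)$-source.

*One sample.* The two bits in step 1 of Pair are each uniform. If $b=0$, their sum is $e+n_A+n_B$. If $b=1$, their sum is uniform. Their correlation is therefore
$$\tfrac12(1-2w_1)\sqrt{(1+p)(1+q)/128}=\tfrac14(1-2w_1)\sqrt d\ \in\ [c,\tfrac18].$$

Bob knows $s$ if $b=0$ or if $a$ is revealed. Otherwise $s$ is uniform in his view. His $\mathrm{Adv}_2$ on Alice's bit is thus at most $\frac{1+q}2\cdot\frac{1+p}{16}=d$.

Now consider Bob's bit before noise is added. In Alice's view, its absolute bias is $\frac12$ if $b$ is hidden, $1$ if $b=0$ is revealed, and $0$ if $b=1$ is revealed. Her $\mathrm{Adv}_2$ on the noisy bit is thus at most $\frac{1+p}4\cdot\frac{1+q}8=d$.

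*One call of Pair.* Conditional biases multiply over independent samples. Hence $\xi$ and $\zeta$ are uniform, their correlation $\gamma=\mathbb E(-1)^{\xi+\zeta}$ lies in $[c^k,\frac18]$, and each party has $\mathrm{Adv}_2\le d^k$ on the other's bit. In particular,
$$\Pr[\xi=x,\ \zeta=y]=\tfrac14\big(1+(-1)^{x+y}\gamma\big).$$

*Correctness.* Let $e'=s'+t'+a'b'$. The values required at position $(i,j,m)$ have sum
$$s'+t'+ia'+jb'+ij=e'+(i+b')(j+a').$$
The product equals $1$ for exactly one of the four pairs $(i,j)$. Therefore
$$\Pr[\text{accept}\mid X',Y']=4^{-4N}\cdot\begin{cases}(1+\gamma)^{3N}(1-\gamma)^N&\text{if }e'=0,\\(1+\gamma)^{N}(1-\gamma)^{3N}&\text{if }e'=1.\end{cases}$$
This is at least $(7/32)^{4N}$, so we may condition on acceptance. The conditional error probability is at most
$$\Big(\frac{1-\gamma}{1+\gamma}\Big)^{2N}\le\exp(-4\gamma N)\le\exp(-4k).$$
The acceptance probability depends only on $e'$. So, after conditioning, $a'$ is uniform given $(Y',e')$, and $b'$ is uniform given $(X',e')$.

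*Privacy.* Let $G$ be Bob's view of one call of Pair, which includes $\zeta$, and let $\theta=\mathbb E[(-1)^\xi\mid G]$. Let $P_y$ be the law of $G$ given $\zeta=y$. Let $P_{xy}$ be its law given $\xi=x$ and $\zeta=y$. By Bayes' rule,
$$\frac{dP_{xy}}{dP_y}=\frac{1+(-1)^x\theta}{1+(-1)^{x+y}\gamma}.$$
Since $\mathbb E[\theta^2\mid\zeta=y]\le2d^k$,
$$\chi^2(P_{xy}\|P_y)\le\frac{\mathrm{Var}(\theta\mid\zeta=y)}{(7/8)^2}\le3d^k.$$

Given $X',Y'$ and acceptance, Bob's $4N$ views are independent, with laws of the form $P_{xy}$. Replace each by the corresponding $P_y$. The quantity $1+\chi^2$ is multiplicative over products, and total variation is at most $\frac12\sqrt{\chi^2}$. The replacement therefore changes the joint law by at most $\Delta/2$ in total variation, where
$$\Delta=\sqrt{\exp(12Nd^k)-1}.$$
After the replacement, the views depend only on $Y'$, so Bob guesses $a'$ with probability $\frac12$ even when given $e'$. His actual $\mathrm{Adv}_1$ is thus at most $\Delta$. The same argument applies to Alice.

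Finally, $Nd^k\le k(d/c)^k+d^k\to0$. All three parameters tend to zero as $k\to\infty$, uniformly over the source. ∎

### A.3 Missing Proofs of Section 4

**Proof of Lemma 9.** A fixed pair $(X,Y)$ with error bit $j$ appears in all $n$ samples with probability $(w_j/8)^n$. Acceptance therefore has probability $8^{1-n}D\ge16^{-n}$.

Given acceptance, $(a,b,t)$ is uniform and independent of $e$, and $\Pr[e=j]=w_j^n/D$. Bob learns nothing about $a$ if it is hidden in all $n$ samples, which has probability $(1-q_j)^n$ given $e=j$. Otherwise he knows it. This gives the formula for $q'$. The inequality follows from $w^n-(w-l)^n\le nlw^{n-1}$ and $w_1\le w_0$. ∎

**Proof of Theorem 5.** Condition (2) is strict, so it survives the small cost of conditioning. It is therefore enough to reach a fixed triple satisfying (2), and then to apply Theorem 8 to independent copies of the result. By the AM–GM inequality, (2) follows from
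$$\sqrt2\,(1-2\epsilon)>1+\tfrac12(p+q).\tag{5}$$

*Case 1, with $p=0$ or $q=0$.* By symmetry assume $p=0$. Put
$$\eta=\Big(\frac{\epsilon}{1-\epsilon}\Big)^n,\qquad h=\frac12\Big(\frac{1-\epsilon-q}{1-\epsilon}\Big)^n.$$
We have $w_0\ge1-\epsilon$ and $w_0^n\le D\le2w_0^n$. So Lemma 9 gives a $(0,1-h,\eta)$-source. Since $\epsilon<1-\epsilon-q$, we can choose $n$ with $8\eta<h$. Then $2(1-2\eta)^2\ge2-8\eta>2-h$, which is (2).

*Case 1, with $\epsilon=0$.* This case is due to [DKS99]; we include a proof for completeness. Take $M$ blocks of $n$ samples. Accept if the bits $a$ are constant within each block and the parity of the bits $b$ is the same in all blocks. Alice outputs the sum of the $M$ block values of $a$, and the sum of all bits $s$. Bob outputs the common parity, and the sum of all bits $t$. The output has no error.

Alice learns Bob's parity only if every $b$ in some block is revealed. Bob learns Alice's sum only if some $a$ in every block is revealed. Otherwise the secrets are uniform in their views. Hence
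$$p'\le Mp^n,\qquad q'\le\big(1-(1-q)^n\big)^M.$$
Take $M=\lceil n/(1-q)^n\rceil$. Since $p<1-q$, both bounds tend to zero.

*Case 2.* Here $\epsilon\le\frac14$ and $p+q\le\frac12-2\epsilon$. If $\epsilon\le0.08$, then (5) follows from $\sqrt2(1-2\epsilon)>\frac54-\epsilon$. This linear inequality holds at both $0$ and $0.08$.

Otherwise use $n=2$. The functions $w_0/D$ and $w_1^2/D$ increase with $w_1$ on $[0,\frac14]$. With $D_\epsilon=1-2\epsilon+2\epsilon^2$, Lemma 9 therefore gives the triple
$$D_\epsilon^{-1}\big(2(1-\epsilon)p,\ \ 2(1-\epsilon)q,\ \ \epsilon^2\big).$$
It satisfies (5) provided that
$$\sqrt2(1-2\epsilon)>D_\epsilon+(1-\epsilon)(\tfrac12-2\epsilon)=\tfrac32-\tfrac92\epsilon+4\epsilon^2 .$$
The right side is convex, so it suffices to check the endpoints. At $\epsilon=0.08$ the two sides are $1.187\ldots$ and $1.1656$. At $\epsilon=\frac14$ they are $0.707\ldots$ and $0.625$.

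*Case 3.* If $p+2q+8\epsilon<1$, then
$$(1+p)(1+q)\le1+p+2q<2-8\epsilon\le2(1-2\epsilon)^2.$$
The second condition is symmetric. For the third, let $\rho=1-2\epsilon>6(p+q)$ and $n=\lceil2/\rho\rceil\le2(1+\rho)/\rho$. Since $w_0\ge(1+\rho)/2$, Lemma 9 gives
$$p'\le\frac{4p}\rho,\qquad q'\le\frac{4q}\rho,\qquad\epsilon'\le\Big(\frac{1-\rho}{1+\rho}\Big)^n\le\exp(-4).$$
For this triple, the left side of (5) exceeds $1.36$ and the right side is below $4/3$. ∎

### A.4 Missing Proofs of Section 5

We first record the classical bound [DKS99, Wul07] in the form we need.

**Lemma 11.** If $\mathcal S$ is a coin source, then for every protocol $\Pi$ the triple $(p,q,\epsilon)=\mathsf{errs}_1(\Pi(\mathcal S))$ satisfies $p+q+2\epsilon\ge1$. Conversely, every triple satisfying this inequality is trivial and lies in $\mathcal C$. Moreover, $\mathcal C$ is convex and upward closed.

**Proof.** Let $T$ consist of the variables $W$ of all samples and all messages. Given the variables $W$, the parties' private data are independent. Each message is a function of one party's data and earlier messages, so this independence persists given $T$.

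For the outputs, let $\pi_j=\Pr[b=j\mid T]$ and $m_j=|\mathbb E[(-1)^{x_j}\mid T]|$. Conditional independence gives
$$1-2\epsilon\le\mathbb E[\pi_0m_0+\pi_1m_1].$$
Alice knows $T$, so $p\ge\mathbb E|\pi_0-\pi_1|$. Bob knows $T$ and $b$. Given $e$, he also knows $x_b=t+e$, and $a=x_b+x_{1-b}$. Hence $q\ge\mathbb E[\pi_0m_1+\pi_1m_0]$. Subtracting,
$$1-2\epsilon-q\le\mathbb E[(\pi_0-\pi_1)(m_0-m_1)]\le p .$$

For the converse, consider three coin sources with constant $W$:

- only $a$ is uniform, and the other bits are zero;
- only $b$ is uniform, and the other bits are zero;
- all four bits are uniform and independent.

For both $r=1$ and $r=2$, their error vectors are $(1,0,0)$, $(0,1,0)$ and $(0,0,\frac12)$. A mixture of coin sources, with the mixture index included in $W$, is a coin source. Both error vectors are affine under such mixtures. This proves the converse and the convexity of $\mathcal C$. Upward closure holds by definition. ∎

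**Proof of Theorem 10.** Choose a coin source $\mathcal S$ with $\mathsf{errs}_2(\mathcal S)\le z$, and let $\mathcal E=\mathcal E_2(\mathcal S)$. This is a $z$-source, because $\mathsf{errs}_1(\mathcal E)=\mathsf{errs}_2(\mathcal S)$. By Lemma 7 and $\mathrm{Adv}_2\le\mathrm{Adv}_1$,
$$\mathsf{errs}_2\big(\Pi(\widetilde{\mathcal S})\big)\le\mathsf{errs}_2\big(\Pi(\mathcal E)\big)\le(p',q',\epsilon').$$
Since $\mathrm{Adv}_1\le\sqrt{\mathrm{Adv}_2}$, it follows that
$$\mathsf{errs}_1\big(\Pi(\widetilde{\mathcal S})\big)\le\big(\sqrt{p'},\sqrt{q'},\epsilon'\big).$$
Masking followed by $\Pi$ is a protocol run on the coin source $\mathcal S$. Lemma 11 now gives the claim. ∎

**Proof of Theorem 4.** Theorem 10 shows that no triple in $\mathcal C$ is amplifiable. By (3), $z^*\in\mathcal C$, and $z^*\le(0.423,0.423,0.0744)$. The latter triple has $p+q+2\epsilon=0.9948$, so it is non-trivial by Lemma 11.

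Now let $z$ satisfy (1). Write $L(z)=p+q+2\epsilon$, and set
$$m=\min\{p,q,5\epsilon\},\qquad \mu=\frac{1331\,m}{567}.$$
Then $\mu z^*=\frac m{567}(563,563,99)\le z$. If $\mu\ge1$, then $z\ge z^*$ and we are done. Otherwise $y=z-\mu z^*$ is non-negative, and
$$L(y)\ge1-\frac m{81}-\mu\Big(1-\frac7{1331}\Big)=1-\mu .$$
The triple $y/L(y)$ lies in $\mathcal C$ by Lemma 11, and
$$z\ge\mu z^*+(1-\mu)\,\frac{y}{L(y)}.$$
Convexity and upward closure give $z\in\mathcal C$. ∎
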